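# Tight Margin Maximization Rates for Accelerated Adversarial Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** On separable data, Nesterov's acceleration improves the margin maximization rate from order $1/T$ to order $1/T^2$. Wang, Hu, Gentile, Muthukumar and Abernethy showed that this gain survives adversarial training with $\ell_s$-perturbations when $s\in(1,2]$, but for $s>2$ they could only guarantee $\mathcal O(\log n/T)$. We show that this loss is real. For every $s\in(2,\infty]$ and every horizon $T$, we construct a dataset on which their method has margin gap $\Omega(1/t)$ and directional error $\Omega(1/\sqrt t)$ in all but the first $\mathcal O(1)$ rounds $t\le T$. The dataset has polynomial size and dimension, constant robust margin, and an arbitrarily small constant Euclidean attack radius. We prove matching upper bounds, and show that no monotone choice of weights in the standard range guarantees an anytime rate better than $T^{-3/2}$, up to logarithms. The construction uses the attack to inject momentum repeatedly, and uses the training examples to move that momentum into directions where it accumulates.

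## 1 Introduction

When a linear classifier is trained on separable data, the optimization method determines which separator is found and how quickly. Gradient descent converges in direction to the $\ell_2$-maximal margin classifier [2]. With $n$ examples and $T$ iterations, normalized steps give a margin gap of $\mathcal O(\log n/T)$ [3], and momentum gives order $1/T^2$ up to logarithms [4, 5].

In adversarial training with $\ell_s$-perturbations ($\ell_s$-AT), each gradient is computed on worst-case perturbations of the data, and the iterates maximize a robust margin instead [6, 7]. Wang et al. [1] analyzed this process as a game between online learners. Their accelerated method attains $\mathcal O(\log n/T^2)$ for $s\in(1,2]$, as on clean data. For $s\in(2,\infty)$ their guarantee is $\mathcal O(\log n/T)$, and $s=\infty$ is not covered.

The weaker bound comes from charging a constant regret to the adversary in every round. That looks wasteful, because the adversary only adds a fixed, explicit norm to a smooth objective. We therefore ask: *(a) does acceleration really fail for $s>2$, and (b) if so, can other step sizes restore it?*

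### 1.1 Main results and techniques

We measure an attack by the Euclidean radius $R$ of its perturbation set, which we keep below an arbitrarily small constant.

- For every $s\in(2,\infty]$, the worst-case margin gap of the accelerated method of [1] is $\Theta(1/T)$, and its worst-case directional error is $\Theta(1/\sqrt T)$.
- For any nondecreasing weights in the standard range, the gap can be $\widetilde\Omega(T^{-3/2})$ in some round between $T/2$ and $T$. If only the step size constant is tuned, this holds in round $T$ itself.
- For finite $s$, our examples have dimension $T^{\Theta(s/(s-2))}$. This is necessary, up to the constant in the exponent.

| Setting | Upper bound | Lower bound |
|---|---|---|
| $s\in(1,2]$, weights of [1] | $\mathcal O(\log n/T^2)$ [1] | |
| $s\in(2,\infty]$, weights of [1] | $\mathcal O(1/T+\log n/T^2)$ (Theorem 3) | $\Omega(1/T)$ (Theorem 2) |
| $s\in(2,\infty]$, any admissible weights | | $\widetilde\Omega(T^{-3/2})$ (Theorem 4) |

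*Table 1: Robust margin maximization rates for accelerated $\ell_s$-AT.*

We view the iterate as a moving ball. One dense feature is placed just below the level that the adversary can erase. While its coefficient is positive, data and attack almost cancel. When the coefficient becomes negative, the attack flips and kicks the ball. The size of the kick does not depend on the incoming speed, so a ball that arrives slowly gains energy.

Rare training examples act as tilted walls. Each wall sends the ball back slowly and diverts the surplus momentum into a new orthogonal direction. Motion in that direction also brings a later wall into place. After $\Theta(T)$ such cycles, the accumulated motion has tilted the classifier by an angle $\Omega(1/\sqrt T)$.

The difficulty is that every example contributes to every gradient, and the timing must stay correct to within one round for $\Theta(T)$ cycles. We analyze the cycles separately and join them into an exact trajectory with Brouwer's theorem.

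### 1.2 Additional Related Work

The closest lower bounds are due to Feng and Paudice [8], for constant-step gradient descent with $\ell_\infty$-attacks. They prove a tight $\log\log T/\log T$ directional rate, using an example that also has a feature at the attack threshold. They also give an example whose loss is bounded below by a constant at time $T$; its Euclidean attack radius is of order $T^2$. Neither result concerns momentum. Kornowski and Shamir [9] prove oracle lower bounds for finding a separator of clean data.

Error accumulation in accelerated methods was studied by Devolder, Glineur and Nesterov [10]. Their lower bound lets the oracle encode a general nonsmooth function. Here the nonsmooth term is a fixed norm, and only the log-sum-exp term can be designed. Our upper bound applies the Hölder-smoothness argument of [10, 11] to the method of [1].

The use of fresh orthogonal directions goes back to Nemirovski and Yudin [12]. The mechanical picture is inspired by Fermi acceleration [13], and joining trajectory segments by solving matching conditions is the classical idea of multiple shooting.

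## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm. Throughout, $s\in(2,\infty]$ and $1/r+1/s=1$.

**Basic setting.** The data are $\mathbf a_i=y^{(i)}\mathbf x^{(i)}\in\mathbb R^d$ for $i\in[n]$, with $\|\mathbf a_i\|\le1$. Repetitions are allowed. The perturbation set $\{\|\boldsymbol\delta\|_s\le\epsilon\}$ has Euclidean radius $R=\epsilon d^{1/2-1/s}$, so $\epsilon\|\mathbf v\|_r\le R\|\mathbf v\|$. The attack on $\mathbf v\neq\mathbf 0$ is
$$\boldsymbol\delta(\mathbf v)\in\arg\min_{\|\boldsymbol\delta\|_s\le\epsilon}\langle\boldsymbol\delta,\mathbf v\rangle,$$
and we use the convention $\boldsymbol\delta(\mathbf 0)=\mathbf 0$.

**Definition 1 (Robust margin).** Let $\widetilde\gamma(\mathbf v)=(\min_i\langle\mathbf a_i,\mathbf v\rangle-\epsilon\|\mathbf v\|_r)/\|\mathbf v\|$. Let $\gamma>0$ be its maximum and $\mathbf w^*$ its unit maximizer. The *margin gap* and *directional error* are
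$$\mathrm{gap}(\mathbf v)=\gamma-\widetilde\gamma(\mathbf v),\qquad \mathrm{err}(\mathbf v)=\big\|\mathbf v/\|\mathbf v\|-\mathbf w^*\big\|.$$

Given weights $\alpha_t>0$ with sums $A_t=\sum_{k\le t}\alpha_k$, accelerated $\ell_s$-AT starts from $\mathbf v_0=\mathbf w_0=\mathbf 0$ and iterates
$$
\begin{aligned}
\widehat{\mathbf v}_t&=\mathbf v_{t-1}+\alpha_t\mathbf w_{t-1},&
\mathbf g_t&=\frac{\sum_i e^{-\langle\mathbf a_i,\widehat{\mathbf v}_t\rangle}\mathbf a_i}{\sum_i e^{-\langle\mathbf a_i,\widehat{\mathbf v}_t\rangle}}+\boldsymbol\delta(\widehat{\mathbf v}_t),\\
\mathbf w_t&=\frac1{A_t}\sum_{k\le t}\alpha_k\mathbf g_k,&
\mathbf v_t&=\mathbf v_{t-1}+\alpha_t\mathbf w_t .
\end{aligned}\tag{1}
$$
Here $-\mathbf g_t$ is the gradient of the exponential loss on the attacked data, divided by that loss. With $\alpha_t=t/2$, this is Algorithm 6 of [1] with the parameters of their Theorem 9. Their pseudocode writes the attack at $\mathbf v_t$, before $\mathbf v_t$ is computed. We follow their online dynamic and their proof, which attack $\widehat{\mathbf v}_t$.

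**Definition 2 (Admissible weights).** Weights are *admissible* if they are nondecreasing and satisfy the usual step size condition $\alpha_t^2\le A_t$.

Admissible weights satisfy $\alpha_t\le t$, $A_t\le t^2$ and $\nu_t:=\alpha_t/A_t\ge1/t$.

## 3 A Collision Framework for Lower Bounds

The following theorem gives a hard dataset whenever the weights are approximately proportional to $t$ on some interval. Section 4 derives the rates from it.

**Theorem 1.** *There are absolute constants $S_0,c,C>0$ with the following property. Let $s\in(2,\infty]$, $\rho\in(0,1/20]$ and $S\ge S_0$, and let the weights be admissible. Put*
$$\Lambda=\lceil\log S\rceil,\qquad \eta=\alpha_S^2/A_S,\qquad K=\lceil\Lambda^3/(\rho\eta)\rceil .$$
*Suppose that $\rho\eta\ge S^{-2/3}$, $\alpha_1\ge S^{-2}$, $T\ge S+216K$, and*
$$\Big|\frac{\alpha_tS}{\alpha_St}-1\Big|\le\frac1\Lambda,\qquad\Big|\frac{A_tS^2}{A_St^2}-1\Big|\le\frac1\Lambda\qquad(S\le t\le T).\tag{2}$$
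*Then there are a dataset and an $\epsilon$, with $\rho\le R\le2\rho$, $\gamma\ge2/5$ and $\log n\le C\Lambda\log T$, such that*
$$\min\{\mathrm{gap}(\mathbf v_t),\mathrm{err}(\mathbf v_t)^2\}\ge c\,\frac{\rho^2\eta^2(t-S)^3}{KA_t^2}\qquad(S+200K\le t\le T-16K).$$
*The dimension is at most $T$ if $s=\infty$, and at most $3T^{40s/(s-2)}$ otherwise.*

Here $\eta$ is the effective step size and $16K$ is the length of a cycle. By round $t$, about $(t-S)/K$ orthogonal directions have each been displaced by about $\rho\eta(t-S)$, while $\|\mathbf v_t\|\le A_t$.

### 3.1 Proof of Theorem 1

The symbols $\mathcal O,\Omega,\Theta$ hide absolute constants. The symbol $o(\cdot)$ refers to $S\to\infty$, uniformly in all other quantities, including $T$ and the cycle index.

The assumptions give $1/(\rho\eta)\le S$ and $\Lambda^3\le K=o(S/\Lambda)$. Since $A_{S+K}\ge A_S+K\alpha_S$, condition (2) also gives
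$$\nu_S=\mathcal O(1/(K\Lambda)),\qquad\alpha_S=\eta/\nu_S=\Omega(\Lambda^4).\tag{3}$$

**Step 1: A single collision.** Write $\mathbf v_t=2\rho\eta\,\mathbf z_t$ and $\widehat{\mathbf v}_t=2\rho\eta\,\widehat{\mathbf z}_t$. Call $\dot{\mathbf z}_t=\mathbf z_t-\mathbf z_{t-1}$ the velocity and $\mathbf F_t=\mathbf g_t/(2\rho)$ the force. Then (1) gives
$$\dot{\mathbf z}_t=\frac{\nu_t}{\eta}\sum_{k\le t}\alpha_k\mathbf F_k.\tag{4}$$
We have $\widehat{\mathbf z}_1=\mathbf 0$, and for $t\ge2$,
$$\widehat{\mathbf z}_t=\mathbf z_{t-1}+\frac{\alpha_t}{\alpha_{t-1}}\dot{\mathbf z}_{t-1},\qquad\dot{\mathbf z}_t=\frac{\nu_t}{\nu_{t-1}}\dot{\mathbf z}_{t-1}+\frac{\nu_t\alpha_t}{\eta}\mathbf F_t.\tag{5}$$
Dots and hats have the same meaning for scalar coordinates. By (2),
$$\nu_t\alpha_k/\eta=(1+o(1))\,k/t\qquad(S\le k\le t\le T).\tag{6}$$

Let $[k_0,k_1]\subseteq[S,T]$ have length at most $16K$. On this interval $\alpha_t$ and $A_t$ are monotone and change by a factor $1+o(1)$. Hence $\sum_{k_0<t\le k_1}|\nu_t/\nu_{t-1}-1|=o(1)$. If a coordinate $z$ has $\dot z_{k_0}=\mathcal O(1)$ and total absolute force $\mathcal O(1)$ on the interval, it follows that
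$$\dot z_t=\dot z_{k_0}+\sum_{k_0<k\le t}F_k+o(1),\qquad\widehat z_t=z_{t-1}+\dot z_{t-1}+o(1).\tag{7}$$

**Lemma 1.** *Let $\Phi(x)=B\log(1+e^{hx})$, where $100\le B\le S^2$ and $h=\Theta(\Lambda^2/K)$. Let $U_t$ follow (5) on $(k_0,k_1]$ with force $-\Phi'(\widehat U_t)+F_t'$, where $\sum_t|F'_t|=o(1)$. Suppose that $\dot U_{k_0}=V\in[1/2,2]$ and $U_{k_0}=-V(\tau-k_0)$, with $k_0+K\le\tau\le k_1-K$. Then*
$$\Phi'(\widehat U_t)=o(1),\qquad U_t=-V|t-\tau|+o(K).$$
*Moreover, outside a window of length $o(K)$ centered at $\tau$,*
$$\sum_{k_0<k\le t}\Phi'(\widehat U_k)=2V\,\mathbb 1[t>\tau]+o(1).$$

*Proof.* Put $\phi_t=\Phi'(\widehat U_t)$ and $H_t=\frac12\dot U_t^2+\Phi(U_t)$. Note that $h=o(1)$ and $H_{k_0}=V^2/2+o(1)$.

Suppose that $H_k\le3$ for $k_0\le k<t$, and let $k_0<k\le t$. Then $\dot U_{k-1}=\mathcal O(1)$ and $\widehat U_k=U_{k-1}+\mathcal O(1)$. The inequalities $\Phi'\le h\Phi$ and $0\le\Phi''\le h\Phi'$ give $\phi_k=\mathcal O(h)$ and $\dot U_k=\mathcal O(1)$. They also give $\Phi'=(1+\mathcal O(h))\phi_k$ between $U_{k-1}$ and $U_k$.

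By (5) and (6), $\dot U_k=\dot U_{k-1}-\phi_k+\iota_k$, where
$$|\iota_k|\le\mathcal O\big(|\nu_k/\nu_{k-1}-1|+|F_k'|\big)+o(1)\phi_k .$$
Summing the recursion gives $\sum_k\phi_k=\mathcal O(1)$, and therefore $\sum_k|\iota_k|=o(1)$. In $H_k-H_{k-1}$ the terms $\pm\dot U_k\phi_k$ cancel, leaving $\mathcal O(h\phi_k+|\iota_k|)$. Thus $H_t=V^2/2+o(1)\le3$, and by induction this holds on the whole interval.

Since $\Phi(0)>3$, we always have $U_t<0$, and there $\Phi'\ge h\Phi/2$. Call $t$ a contact round if $\Phi(U_t)\ge1/\Lambda$. A contact round has $\phi_t=\Omega(h/\Lambda)$, so there are $\mathcal O(\Lambda/h)=o(K)$ of them. It also has $|U_t|\le\log(B\Lambda)/h=o(K)$. In every other round, $|\dot U_t|=V+o(1)$.

Let $t'$ be the last non-contact round with positive velocity; $k_0$ is one such round. The identity
$$\dot U_t=V-\sum_{k_0<k\le t}\phi_k+o(1)$$
shows that the velocity is nonincreasing up to $o(1)$. So non-contact rounds have velocity $V+o(1)$ up to $t'$, and $-V+o(1)$ afterwards. Hence $U_t=U_{t'}-V|t-t'|+o(K)$.

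Some contact round exists. Otherwise the velocity, which changes by $o(1)$ per round, would remain $V+o(1)$, and $U_{k_1}$ would be positive. Therefore $U_{t'}=o(K)$, and taking $t=k_0$ gives $t'=\tau+o(K)$. All contact rounds thus lie within $o(K)$ of $\tau$. The last claim follows from the displayed identity. ∎

**Step 2: The dataset.** We schedule collisions at rounds $m_j$ and kicks at rounds $t_j$:
$$m_j=S+1+3K+16K(j-1),\qquad t_1=S+1,\qquad t_j=m_j-4K\quad(j\ge2).$$
Cycle $j$ consists of the rounds $t_j\le t<t_{j+1}$. The intended speeds after the kicks are $V_1^+=1$ and $V_j^+=3/4$ for $j\ge2$. Thus $V_j^+(m_j-t_j)=3K$ and $t_{j+1}-m_j=12K$.

Decrease $T$ by less than $16K$ so that $T=t_{N+1}-1$ for some $N$. We prove the bound up to this new $T$. Set $\sigma_t=-1$ at kicks and $\sigma_t=1$ in all other rounds $t\ge2$.

Let $D_j=1+\lfloor(\log j)/\Lambda\rfloor$, and call $\pi(j)=j-D_j$ the parent of $j$. Then $\pi(1)=0$, and $1\le\pi(j)<j$ for $j\ge2$. Each index has at most two children. Also
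$$m_j-m_{\pi(j)}=16KD_j=o(m_j)\qquad(j\ge2).$$

The coordinates form two blocks.

- The first block has size $d_1$, a power of two with $N<d_1\le2N$. In it, take orthonormal rows $\mathbf e_\star,\mathbf e_1,\dots,\mathbf e_N$ of a normalized Hadamard matrix, with $\mathbf e_\star=\mathbf 1/\sqrt{d_1}$. Put $\mathbf e_0=\mathbf 0$.
- The second block has size $d_2=d_1$ if $s=\infty$, and $d_2=\lceil T^{40s/(s-2)}\rceil$ otherwise. In it, let $\mathbf u=\mathbf 1/\sqrt{d_2}$.

Let $\mathcal Z=\mathbb R^{d_1}\oplus\mathbb R\mathbf u$ and $\epsilon=\rho\,d_2^{1/s-1/2}$. Then $\rho\le R\le2\rho$, and $\epsilon\le T^{-20}$ if $s<\infty$. Put $\bar\rho=\rho$ if $s=\infty$, and $\bar\rho=0$ otherwise. The scheduled attacks are
$$\bar{\boldsymbol\delta}_1=\mathbf 0,\qquad\bar{\boldsymbol\delta}_t=-\rho\sigma_t\mathbf u-\bar\rho\,\mathbf e_\star\quad(t\ge2).$$

With $\theta=1/100$, define the base example and the walls by
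$$\mathbf a_0=\tfrac12\mathbf e_\star+\rho(1-2\zeta)\mathbf u,\qquad\mathbf a_j=\mathbf a_0-\kappa_j\mathbf b_j,\qquad\mathbf b_j=\mathbf u-\beta_j\mathbf e_j+\theta\mathbf e_{\pi(j)} .$$
The dataset contains $2^{\Lambda^2D_N}$ copies of $\mathbf a_0$ and $2^{\Lambda^2(D_N-D_j)}$ copies of $\mathbf a_j$ for each $j\in[N]$. This gives the stated bounds on $n$ and $d$. We will choose $\beta_j\in[1/2,1]$ and positive $\zeta,\kappa_j=o(1)$, so every example has norm at most $1$.

The number $\zeta$ times the first kick. We set
$$\mu_k=\frac{\alpha_1}{2A_k},\qquad\omega_t=\frac1{A_t}\Big(\sum_{k<t}\alpha_k\mu_k+\alpha_t\mu_{t-1}\Big)\quad(t\ge2),\qquad\zeta=\frac{\omega_S+\omega_{S+1}}2 .$$

**Step 3: An auxiliary run.** To choose $\beta_j$ and $\kappa_j$, consider parameters in the compact convex set
$$\beta_j\in[\tfrac12,1],\quad|\tau_j-m_j|\le K,\quad|\xi_{j,t}|\le\frac{S^{-10}}{(K+|t-m_j|)^4},\quad\boldsymbol\chi_t\in\mathcal Z,\quad\|\boldsymbol\chi_t\|\le T^{-10},\tag{8}$$
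where $j\in[N]$ and $t\in[T]$. The variables $\xi$ and $\boldsymbol\chi$ stand for the small forces that a cycle-by-cycle analysis omits. The auxiliary run starts at rest at the origin and follows (5) with force
$$\mathbf F_t=\frac{\mathbf a_0+\bar{\boldsymbol\delta}_t}{2\rho}-\sum_j(q_{j,t}+\xi_{j,t})\mathbf b_j+\boldsymbol\chi_t .$$

Wall $j$ is *live* in the rounds $t_j<t<t_{j+1}$, and $q_{j,t}=0$ in all other rounds. After round $t_j$, define
$$V_j=\langle\mathbf b_j,\dot{\mathbf z}_{t_j}\rangle,\quad P_j=\langle\mathbf b_j,\mathbf z_{t_j}\rangle+V_j(\tau_j-t_j),\quad h_j=\frac{\Lambda^2D_j\log2}{P_j},\quad\kappa_j=\frac{h_j}{2\rho\eta}.$$
Step 4 shows that $P_j>0$. Let $U_{j,t}=\langle\mathbf b_j,\mathbf z_t\rangle-P_j$, and in live rounds set
$$q_{j,t}=\frac{\kappa_j}{2\rho}\cdot\frac{e^{h_j\widehat U_{j,t}}}{1+e^{h_j\widehat U_{j,t}}}.$$

Write $X_t=\langle\mathbf u,\mathbf z_t\rangle$ and $Y_{i,t}=\langle\mathbf e_i,\mathbf z_t\rangle$. After the last round of cycle $j$, record the mismatches
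$$E_j=\dot X+\tfrac14,\qquad E_j'=X-\tfrac18-12KE_j,$$
and then reset $(X,\dot X)$ to $(1/8,-1/4)$. Other coordinates are not reset.

Up to $\mathcal O(S^{-10})$, the force on $X$ is $\frac12-\zeta$ in round $1$, and $\frac{1-\sigma_t}2-\zeta-\sum_jq_{j,t}$ afterwards. Hence
$$\widehat X_t=\frac{A_t}\eta\big(\omega_t-\zeta+\mathcal O(S^{-10})\big)\qquad(2\le t\le S+1).$$
Since $\omega_t\ge\mu_{t-1}>\mu_t$,
$$A_{t+1}(\omega_t-\omega_{t+1})=\alpha_{t+1}(\omega_t-\mu_t)+\alpha_t(\mu_{t-1}-\mu_t)\ge\frac{\alpha_1}{2t^2}.$$
So $\omega_t$ decreases, and $\sigma_t(\omega_t-\zeta)\ge S^{-6}/5$ for $2\le t\le S+1$.

In this range we also have $A_t\omega_t=\mathcal O(\Lambda)$. Indeed, $\sum_{k\le t}\nu_k\le1+\log(A_t/\alpha_1)$, and $\alpha_t\le1+\sqrt{A_{t-1}}$ gives $\alpha_t\mu_{t-1}\le1$. Therefore
$$\sigma_t\widehat X_t\ge S^{-7}A_t/\eta,\qquad\widehat X_t\le\mathcal O(\Lambda/\eta)=o(K)\qquad(2\le t\le S+1).\tag{9}$$

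The numbers $\zeta,\mu_{S-1},\mu_S$ are at most $\omega_S=\mathcal O(\Lambda/A_S)$. By (3), both
$$\dot X_S=\tfrac{\alpha_S}\eta\big(\mu_S-\zeta+\mathcal O(S^{-10})\big)\quad\text{and}\quad\widehat X_S-X_S=\tfrac{\alpha_S}\eta\big(\mu_{S-1}-\mu_S+\mathcal O(S^{-10})\big)$$
are $o(1)$. Using $\widehat X_S>0>\widehat X_{S+1}=X_S+o(1)$ and (3) again, we obtain
$$X_S=o(1),\qquad\dot X_S=o(1),\qquad K\zeta=o(1).\tag{10}$$

**Step 4: The cycles.** The estimates in this step hold for all parameters in (8). In a round $k\le t_i$, the force on $Y_i$ has magnitude at most $2S^{-10}(K+m_i-k)^{-4}+T^{-10}$. Since $\nu_t\alpha_k/\eta\le S$ for $k\le t$, formula (4) gives
$$|\dot Y_{i,t}|=\mathcal O\big(S^{-9}(K+m_i-t)^{-3}+T^{-8}\big)\qquad(t\le t_i).$$
Summing, and using $\alpha_t/\alpha_{t-1}\le S^3$, we get
$$Y_{i,t},\ \dot Y_{i,t},\ \widehat Y_{i,t}=o(1)\qquad(t\le t_i).\tag{11}$$

Let $Q_{j,t}=\sum_{k\le t}q_{j,k}$. Wall $i$ and its children are live only in rounds $k=(1+o(1))m_i$. As long as their sums $Q$ are $\mathcal O(1)$, (4) and (6) give
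$$\frac t{m_i}\dot Y_{i,t}=\beta_iQ_{i,t}-\theta\sum_{j:\pi(j)=i}Q_{j,t}+o(1)\qquad(t\ge t_i).\tag{12}$$
Here the terms $\xi$ and $\boldsymbol\chi$ of round $k$ enter with a factor $\mathcal O(\max\{k,S\}/m_i)$, so they sum to $o(1)$ by (8).

We show by induction on $j$ that
$$V_j^+-0.01\le V_j\le V_j^++0.03,\qquad P_j=\Theta(KD_j).\tag{13}$$

First consider what (13) implies for cycle $j$. It gives $h_j=\Theta(\Lambda^2/K)$ and $\kappa_j=\mathcal O(1/\Lambda)$. In live rounds, the force on $U_j$ is $-\|\mathbf b_j\|^2q_{j,t}-\zeta+\mathcal O(S^{-10})$. By (10), Lemma 1 applies on $[t_j,t_{j+1}-1]$ with $B=\|\mathbf b_j\|^2/(4\rho^2\eta)$. So $q_{j,t}=o(1)$, and outside a window of length $o(K)$ around $\tau_j$,
$$Q_{j,t}=I_j\mathbb 1[t>\tau_j]+o(1),\qquad I_j:=2V_j/\|\mathbf b_j\|^2 .$$
We call this the $j$-th window. Since $1+\beta_j^2\le\|\mathbf b_j\|^2\le1+\beta_j^2+\theta^2$, we have $I_j\in[0.7,1.65]$ and $\beta_jI_j\in[0.59,1.03]$.

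Now suppose that (13) holds for the cycles before $j$. For $1\le i<j$ and $t\le t_j$, (12) gives
$$
\begin{cases}
-o(1)\le\dot Y_{i,t}\le2&\text{from }t_i\text{ to the end of the }i\text{-th window},\\[2pt]
\dfrac{m_i}{2t}\le\dot Y_{i,t}\le\dfrac{2m_i}t&\text{after that window.}
\end{cases}\tag{14}
$$
By (7), together with (10) or the reset, $\dot X_{t_j}=V_j^++o(1)$ and $X_{t_j}\in[3/4,2]$. With (11), this yields
$$V_j=V_j^++\theta\dot Y_{\pi(j),t_j}+o(1),\qquad P_j=V_j(\tau_j-t_j)+\theta Y_{\pi(j),t_j}+\mathcal O(1).$$

Here $2K\le\tau_j-t_j\le5K$. For $j=1$ the parent terms vanish. For $j\ge2$, (14) gives $\dot Y_{\pi(j),t}\ge1/3$ between the parent's window and $t_j$, and $\dot Y_{\pi(j),t_j}\le2$. Since $t_j-\tau_{\pi(j)}\ge(16D_j-5)K$, it also gives $Y_{\pi(j),t_j}=\Theta(KD_j)$. This proves (13).

The constants in (14) do not depend on $j$, so errors do not compound across cycles. Thus (14) holds for all $t\le T$. The auxiliary run is well defined and depends continuously on the parameters.

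In cycle $j$, (7) gives $\dot X_t=V_j^+-Q_{j,t}+o(1)$, and so
$$X_t=V_j^+(t-t_j)-I_j(t-\tau_j)_++o(K).\tag{15}$$
Consequently,
$$E_j=V_j^++\tfrac14-I_j+o(1),\qquad E_j'=I_j(\tau_j-m_j)+o(K).\tag{16}$$
By (13), $E_j<-0.1$ when $\beta_j=1/2$, and $E_j>0.1$ when $\beta_j=1$. Likewise, $E_j'<0$ when $\tau_j=m_j-K$, and $E_j'>0$ when $\tau_j=m_j+K$.

**Step 5: Joining the cycles.** At $\widehat{\mathbf v}_t=2\rho\eta\,\widehat{\mathbf z}_t$, the copies of $\mathbf a_j$ have total softmax weight
$$p_{j,t}=\frac{e^{h_j\widehat U_{j,t}}}{1+\sum_{i=1}^Ne^{h_i\widehat U_{i,t}}}.$$
Consider the map
$$\beta_j\mapsto\beta_j-E_j,\quad\tau_j\mapsto\tau_j-E_j',\quad\xi_{j,t}\mapsto\frac{\kappa_j}{2\rho}p_{j,t}-q_{j,t},\quad\boldsymbol\chi_t\mapsto\frac{\boldsymbol\delta(\widehat{\mathbf v}_t)-\bar{\boldsymbol\delta}_t}{2\rho},\tag{17}$$
followed by projection onto the set (8). If $s=\infty$, use $\boldsymbol\chi_t\mapsto\mathbf 0$ instead.

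For finite $s$, the attack preserves $\mathcal Z$ and is continuous away from the origin. Moreover, $\widehat{\mathbf v}_1=\mathbf 0$ and $\langle\mathbf e_\star,\widehat{\mathbf v}_t\rangle>0$ for $t\ge2$. So the map is continuous, and Brouwer's theorem gives a fixed point. From now on we use this fixed point, which defines the dataset.

The signs found after (16) force $E_j=E_j'=0$. Thus the resets change nothing, and $\tau_j=m_j+o(K)$.

In cycle $j$, the coordinate $X$ increases before the window. It equals $3K+o(K)$ inside the window, by (15), and then decreases to $1/8$. Hence
$$1/8\le X_t\le3K+o(K)\qquad(t_1\le t\le T).$$
By (7), $\widehat X_t=X_t+o(1)$ in live rounds, and $\widehat X_{t_j}=-1/8+o(1)$ for $j\ge2$. Together with (9) and $A_t/\eta\le T^3$, this gives
$$\sigma_t\widehat X_t\ge T^{-7}A_t/\eta\qquad(2\le t\le T).\tag{18}$$

**Step 6: The auxiliary run is the true run.** We show that the projection does not alter the last two components of (17). Write $U_{j,t}=X_t-W_{j,t}$, where
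$$W_{j,t}=P_j+\beta_jY_{j,t}-\theta Y_{\pi(j),t}$$
is the position of wall $j$. Consider a round $t$ in which wall $j$ is not live, and put $\lambda=|t-m_j|/K\ge3$.

*Before the collision.* Let $t\le t_j$ and $j\ge2$. We have
$$W_{j,t_j}=X_{t_j}+V_j(\tau_j-t_j)\ge3K+\tfrac\theta3(m_j-t_j)-o(K).$$
Going back in time with (11) and (14),
$$W_{j,t}\ge3K+\tfrac\theta3\min\{m_j-t,\,16KD_j\}-o(K).$$
For $j=1$ and $t\le t_1$, we have instead $W_{1,t}=3K+o(K)$, while $\widehat X_t\le o(K)$ by (9).

*After the collision.* Let $t\ge t_{j+1}$. Lemma 1 and (15) give $W_{j,m_j}=3K+o(K)$. In rounds $k$ after the window, (14) gives $\dot W_{j,k}\ge(\frac14-2\theta)m_j/k\ge m_j/(5k)$. Since $m_j\ge K$,
$$W_{j,t}\ge3K+\frac{m_j}5\log\frac t{m_j}-o(K)\ge3K+\frac K5\log(1+\lambda)-o(K).$$

For $t>t_1$, the velocities of $X$ and of all $Y_i$ are bounded, so $\widehat U_{j,t}=U_{j,t}+\mathcal O(1)$. For $t\le t_1$, we use (9) and (11) directly. In all cases,
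$$-h_j\widehat U_{j,t}=\Omega(\Lambda^2G),\qquad G=\begin{cases}\min\{\lambda,D_j\},&t\le t_j,\\ \log(1+\lambda),&t\ge t_{j+1}.\end{cases}$$

On the other hand, $\log(K+|t-m_j|)\le\Lambda+\log(1+\lambda)=\mathcal O(\Lambda G)$. For $t\le t_j$, this uses $\lambda\le Sj$ and $\log j<\Lambda D_j$. Hence, whenever wall $j$ is not live,
$$e^{h_j\widehat U_{j,t}}\le S^{-20}(K+|t-m_j|)^{-4}.$$

Since $\kappa_j/(2\rho)\le S$, the new value of $\xi_{j,t}$ satisfies (8) in these rounds. In a live round, its magnitude is at most
$$S\sum_{i\ne j}e^{h_i\widehat U_{i,t}}=\mathcal O(S^{-19}K^{-4}),$$
which also satisfies (8). Therefore
$$2\rho\mathbf F_t=\mathbf a_0-\sum_j\kappa_jp_{j,t}\mathbf b_j+\bar{\boldsymbol\delta}_t+2\rho\boldsymbol\chi_t.\tag{19}$$
The first two terms are exactly the softmax average in (1). The right side has norm at most $1$, so $\|\mathbf v_t\|,\|\widehat{\mathbf v}_t\|\le A_t$.

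It remains to identify the attack for $t\ge2$. If $s=\infty$, every first-block entry of (19) is at least $(\frac12-\rho-o(1))/\sqrt{d_1}>0$. So the first block of $\widehat{\mathbf v}_t$ is positive. Its second block has sign $\sigma_t$ by (18). The unique attack is thus $\bar{\boldsymbol\delta}_t$.

If $s<\infty$, write $\mathbf v\in\mathcal Z$ as $\mathbf v'+x\mathbf u$, with $x\ne0$. The first block of $\boldsymbol\delta(\mathbf v)$ has norm at most $\epsilon\sqrt{d_1}$. The second block equals
$$-\rho\,\mathrm{sign}(x)\big(\|x\mathbf u\|_r/\|\mathbf v\|_r\big)^{r-1}\mathbf u .$$
The power lies between $1-\|\mathbf v'\|_r/\|x\mathbf u\|_r$ and $1$, and $\|x\mathbf u\|_r=\rho|x|/\epsilon$. Hence
$$\|\boldsymbol\delta(\mathbf v)+\rho\,\mathrm{sign}(x)\mathbf u\|\le\epsilon\sqrt{d_1}\,(1+\|\mathbf v\|/|x|).$$
At $\widehat{\mathbf v}_t$, (18) gives $\sigma_tx\ge2\rho T^{-7}A_t$. So the new value of $\boldsymbol\chi_t$ has norm at most $\epsilon T^{7.5}/\rho^2\le T^{-10}$, and the projection does not alter it.

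In both cases, $\bar{\boldsymbol\delta}_t+2\rho\boldsymbol\chi_t=\boldsymbol\delta(\widehat{\mathbf v}_t)$ for every $t$. By (19), the auxiliary run is exactly the run of (1).

**Step 7: The margin.** Let $\bar\gamma=\frac12-\bar\rho$. The vectors $\pm\rho\mathbf u-\bar\rho\,\mathbf e_\star$ are feasible perturbations. Applying them to $\mathbf a_0$ gives
$$\widetilde\gamma(\mathbf v)\le\bar\gamma\cos\angle(\mathbf v,\mathbf e_\star)\qquad\text{for all }\mathbf v\ne\mathbf 0.$$
Also $\widetilde\gamma(\mathbf e_\star)=\frac12-\epsilon\|\mathbf e_\star\|_r\ge\bar\gamma-T^{-19}$. Hence $\gamma\ge2/5$ and $\|\mathbf w^*-\mathbf e_\star\|^2\le5T^{-19}$, and
$$\mathrm{gap}(\mathbf v)\ge\tfrac15\sin^2\angle(\mathbf v,\mathbf e_\star)-T^{-19},\qquad\mathrm{err}(\mathbf v)\ge\sin\angle(\mathbf v,\mathbf e_\star)-T^{-9}.$$

Let $L=t-S\ge200K$. At least $L/(128K)$ indices $j$ have $m_j\in[S+L/4,S+L/2]$. For each of them, (14) gives $\dot Y_{j,k}\ge1/8$ from the end of its window to round $t$, so $Y_{j,t}\ge L/20$. Therefore
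$$\sin^2\angle(\mathbf v_t,\mathbf e_\star)\ge\frac{4\rho^2\eta^2}{A_t^2}\sum_jY_{j,t}^2=\Omega\Big(\frac{\rho^2\eta^2L^3}{KA_t^2}\Big).$$
Since $\rho\eta K\ge1$, this is $\Omega(T^{-4})$, which dominates the error terms above. ∎

## 4 Implicit Bias Rates in Accelerated Adversarial Training

We now apply Theorem 1, first to the weights of [1] and then to general weights. The proofs are in Section 5.

### 4.1 The $1/T$ Rate Is Tight

**Theorem 2.** *Let $\alpha_t=t/2$ and $R_0\in(0,1/10]$. There are $c,C,T_0>0$, depending only on $R_0$, such that the following holds. For every $s\in(2,\infty]$ and $T\ge T_0$, there are a dataset and an $\epsilon>0$, with $R\le R_0$, $\gamma\ge2/5$ and $n\le T^C$, on which*
$$\mathrm{gap}(\mathbf v_t)\ge\frac ct,\qquad\mathrm{err}(\mathbf v_t)\ge\frac c{\sqrt t}\qquad(T_0\le t\le T).$$
*The dimension is at most $2T$ if $s=\infty$, and at most $T^{Cs/(s-2)}$ otherwise.*

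These examples satisfy the assumption on $\epsilon$ in [1, Theorem 9], because $R$ is below one third of the clean margin. Enlarging the perturbation set to the Euclidean ball of radius $R$ makes the adversary stronger, yet that theorem then gives a gap of $\mathcal O(\log n/T^2)$ on the same data. The slowdown is therefore caused by the shape of the perturbation set.

The next bound matches Theorem 2 and explains the role of the dimension.

**Theorem 3.** *Let $\alpha_t=t/2$, $\gamma\ge1/4$ and $0<R\le1$. There is a constant $C_s$, depending only on $s$, such that*
$$\frac\gamma2\,\mathrm{err}(\mathbf v_T)^2\le\mathrm{gap}(\mathbf v_T)\le\frac{C_s}{T^2}\Big(1+\log n+\sum_{t=1}^T\min\big\{R^2,(\epsilon t^2)^{-2/(s-2)}\big\}\Big).$$
*For $s=\infty$, the minimum is read as $R^2$.*

In particular, the gap is $\mathcal O(1/T+\log n/T^2)$. So both bounds in Theorem 2 are tight up to constant factors.

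For finite $s$ and $\log n=o(T)$, Theorem 3 shows that a gap of $\Omega(1/T)$ requires $R=\Omega(1)$ and $\epsilon=\mathcal O(T^{-2})$. It therefore requires $d=\Omega(T^{4s/(s-2)})$. Thus, for finite $s$, the hard dataset must depend on the horizon.

### 4.2 Other Weights Do Not Restore Acceleration

Smaller weights make the cycles longer, but they also slow down training on clean data. Balancing the two effects gives the following bound.

**Theorem 4.** *Let $s\in(2,\infty]$ and $R_0\in(0,1/10]$, and let $T$ be sufficiently large in terms of $R_0$. Take any admissible weights with $\alpha_1\ge1/T$, possibly depending on $T$. There are a dataset and an $\epsilon\ge0$, with $R\le R_0$, $\gamma\ge2/5$ and $\log n=\mathcal O(\log^2T)$, and a round $t\in[T/2,T]$ such that*
$$\mathrm{gap}(\mathbf v_t)=\Omega\Big(\frac{R_0^3}{T^{3/2}\log^9T}\Big).$$
*If the weights are proportional to the round index, one can take $t=T$.*

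Theorems 2 and 4 concern the family (1), and are not oracle lower bounds. For example, treating the known norm by a proximal step, as in [14], removes the term $\psi_t$ from the proof of Theorem 3 and gives the $1/T^2$ rate.

## 5 Proofs of the rates

### 5.1 Proof of Theorem 2

The weights $\alpha_t=t/2$ are admissible. They have $A_t=t(t+1)/4$ and $\eta=S/(S+1)$, and they satisfy (2) for all $t\ge S$.

Let $\rho=R_0/2$. Fix $S\ge S_0$, depending only on $\rho$, so that $\rho\eta\ge S^{-2/3}$ and $216K\le S$. Put $T_0=2S$, and apply Theorem 1 with horizon $2T$. For $T_0\le t\le T$ we have $(t-S)^3/A_t^2\ge1/(8t)$, which proves the claim. ∎

### 5.2 Proof of Theorem 3

The point of minimum norm in the convex hull of all perturbed examples is $\gamma\mathbf w^*$. Hence $\widetilde\gamma(\mathbf v)\le\gamma\langle\mathbf w^*,\mathbf v\rangle/\|\mathbf v\|$, which is the first inequality.

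Every $\mathbf g_t$ lies in that hull, so $\langle\mathbf g_t,\mathbf w^*\rangle\ge\gamma$. Thus $\|\mathbf w_t\|\ge\gamma$ and $\|\mathbf v_t\|\ge\gamma A_t$. Likewise, $\|\widehat{\mathbf v}_t\|\ge\gamma A_t$ for $t\ge2$.

Define
$$\Psi(\mathbf v)=\log\Big(\frac1n\sum_ie^{-\langle\mathbf a_i,\mathbf v\rangle}\Big)+\epsilon\|\mathbf v\|_r .$$
Then $-\mathbf g_t\in\partial\Psi(\widehat{\mathbf v}_t)$. The Hessian of the first term is a covariance matrix of the data, with trace at most $1-\gamma^2\le15/16$. Put
$$\boldsymbol\Delta_t=\mathbf v_t-\widehat{\mathbf v}_t=\alpha_t(\mathbf w_t-\mathbf w_{t-1}),\qquad\psi_t=\epsilon\|\mathbf v_t\|_r-\epsilon\|\widehat{\mathbf v}_t\|_r+\langle\boldsymbol\delta(\widehat{\mathbf v}_t),\boldsymbol\Delta_t\rangle .$$
Smoothness and convexity give
$$\Psi(\mathbf v_t)-\Psi(\mathbf v_{t-1})\le-\alpha_t\langle\mathbf g_t,\mathbf w_t\rangle+\tfrac{15}{32}\|\boldsymbol\Delta_t\|^2+\psi_t .$$
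From $\alpha_t\mathbf g_t=A_t\mathbf w_t-A_{t-1}\mathbf w_{t-1}$, we get
$$2\alpha_t\langle\mathbf g_t,\mathbf w_t\rangle=\alpha_t\|\mathbf w_t\|^2+A_t\|\mathbf w_t\|^2-A_{t-1}\|\mathbf w_{t-1}\|^2+\tfrac{t-1}t\|\boldsymbol\Delta_t\|^2 .$$

Let $\mathcal R_t=\psi_t-(\frac1{32}-\frac1{2t})\|\boldsymbol\Delta_t\|^2$. Summing over $t$ and using $\sum_t\alpha_t\|\mathbf w_t\|^2\ge\|\mathbf v_T\|^2/A_T$,
$$\Psi(\mathbf v_T)\le-\frac{\|\mathbf v_T\|^2}{2A_T}-\frac{\gamma^2A_T}2+\sum_t\mathcal R_t\le-\gamma\|\mathbf v_T\|+\sum_t\mathcal R_t .$$
Since $\Psi(\mathbf v_T)\ge-\widetilde\gamma(\mathbf v_T)\|\mathbf v_T\|-\log n$, it follows that
$$\mathrm{gap}(\mathbf v_T)\le\frac{\log n+\sum_t\mathcal R_t}{\gamma A_T}.$$

The rounds $t<32$ contribute $\mathcal O(1)$ to the sum. For $t\ge32$, we have $\mathcal R_t\le\psi_t-\|\boldsymbol\Delta_t\|^2/64$. The bound $\psi_t\le2R\|\boldsymbol\Delta_t\|$ then gives $\mathcal R_t\le64R^2$.

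For finite $s$, apply the scalar inequality
$$|a+b|^r\le|a|^r+r\,\mathrm{sign}(a)|a|^{r-1}b+2|b|^r$$
to each coordinate, and use the concavity of $x^{1/r}$. This gives
$$\psi_t\le\frac{2\epsilon\|\boldsymbol\Delta_t\|_r^r}{\|\widehat{\mathbf v}_t\|_r^{r-1}}\le2(\epsilon\gamma A_t)^{1-r}\|\boldsymbol\Delta_t\|^r .$$
Maximizing the resulting bound on $\mathcal R_t$ over $\|\boldsymbol\Delta_t\|$ yields $\mathcal R_t\le C_s(\epsilon t^2)^{-2(r-1)/(2-r)}$. Finally, $2(r-1)/(2-r)=2/(s-2)$. ∎

### 5.3 Proof of Theorem 4

Let $T'=\lceil T/2\rceil$.

*Case 1: $A_{T'}\le T^{3/2}$.* Take $t=T'$, or $t=T$ if the weights are proportional to the round index. In both cases $A_t\le4T^{3/2}$. Let $\epsilon=0$ and $\varphi=\frac12\min\{1,A_t^{-1/2}\}$. Use seven copies of $(\frac12,\varphi)$ and one copy of $(\frac12,-\varphi)$, so that $\gamma=1/2$.

For $k\le t$, the second coordinate of $\widehat{\mathbf v}_k$ is at most $\varphi A_t$. The single example therefore has at most $e^{1/2}/7<1/3$ times the total weight of the other seven. So the second coordinate of $\mathbf g_k$ lies in $[\varphi/2,\varphi]$, and $\mathbf v_t/A_t=(\frac12,x)$ with $x\in[\varphi/2,\varphi]$. Hence
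$$\mathrm{gap}(\mathbf v_t)\ge\tfrac12\big(1-(1+4x^2)^{-1/2}\big)=\Omega(\varphi^2)=\Omega(T^{-3/2}).$$

*Case 2: $A_{T'}>T^{3/2}$.* On $[T',T]$ we have $\alpha_k^2/A_k\ge A_k/k^2\ge T^{-1/2}$ and $1\le k\alpha_kA_k\le T^4$.

Let $\Lambda'=\lceil\log T\rceil$. Take $8\Lambda'^2$ consecutive intervals in $[T',T]$, with integer endpoints and equal length $\Theta(T/\Lambda'^2)$. On one of them, say $[S,S']$, the quantity $\log(k\alpha_kA_k)$ increases by at most $1/(2\Lambda')$. All three factors are nondecreasing, so (2) holds on $[S,S']$.

With $\rho=R_0/2$, we have $K=\mathcal O(\Lambda'^3\sqrt T/\rho)$, and the other assumptions of Theorem 1 hold for large $T$. Apply it with horizon $S'$ and $t=S'-16K$. Since $\eta/A_t=\Omega(\nu_S^2)=\Omega(T^{-2})$,
$$\mathrm{gap}(\mathbf v_t)=\Omega\Big(\frac{\rho^2(T/\Lambda'^2)^3}{KT^4}\Big)=\Omega\Big(\frac{\rho^3}{T^{3/2}\Lambda'^9}\Big).$$
If the weights are proportional to the round index, (2) holds in all rounds from $S$ on. We can then take $S=T'$, horizon $2T$ and $t=T$. ∎

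## 6 Future directions

Our bounds determine the worst-case rate for the weights of [1], but not for the best admissible weights, where the exponent lies between $1$ and $3/2$. It is also open whether one finite dataset can force a $1/T$ gap for arbitrarily large $T$ when $s=\infty$. For finite $s$ and a fixed dataset, Theorem 3 gives the clean $1/T^2$ rate when $s<6$, and $T^{-(s+2)/(s-2)}$ when $s>6$. We do not know whether the latter exponent is attained.

## References

[1] G. Wang, Z. Hu, C. Gentile, V. Muthukumar and J. Abernethy. Faster margin maximization rates for generic and adversarially robust optimization methods. arXiv:2305.17544.

[2] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

[3] Z. Ji and M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. *ALT*, 2021.

[4] Z. Ji, N. Srebro and M. Telgarsky. Fast margin maximization via dual acceleration. *ICML*, 2021.

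[5] G. Wang, R. Hanashiro, E. Guha and J. Abernethy. On accelerated perceptrons and beyond. *ICLR*, 2023.

[6] Z. Charles, S. Rajput, S. Wright and D. Papailiopoulos. Convergence and margin of adversarial training on separable data. arXiv:1905.09209.

[7] Y. Li, E. X. Fang, H. Xu and T. Zhao. Inductive bias of gradient descent based adversarial training on separable data. arXiv:1906.02931.

[8] Y. Feng and A. Paudice. Adversarial training with large step sizes: implicit bias, optimization, and sharpness. arXiv:2611.08457.

[9] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

[10] O. Devolder, F. Glineur and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.

[11] Y. Nesterov. Universal gradient methods for convex optimization problems. *Mathematical Programming*, 2015.

[12] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

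[13] E. Fermi. On the origin of the cosmic radiation. *Physical Review*, 1949.

[14] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2009.
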